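# Pure Differential Privacy for Multifractal Gradient Descent via Moser Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with multifractal noise, the sum of a Gaussian and an $\alpha$-stable component, was recently shown to satisfy time-uniform Rényi differential privacy under a fractional Poincaré inequality. That guarantee is quadratic in the Rényi order $\beta$ and blows up at a finite order. We ask what happens beyond this order, and we answer on bounded domains, without convexity or smoothness of the loss. Up to constants depending only on $\alpha$, the worst-case privacy loss is
$$\min\{\beta\theta^2+\beta^{4/\alpha-1}\theta^{4/\alpha},\ \theta d^{1-\alpha/4}\},$$
where $d$ is the dimension and $\theta=\mathcal O(1/n)$ is explicit. In particular, the algorithm satisfies *pure* differential privacy, uniformly in the number of iterations and in the step size. The upper bound comes from an iteration on the Rényi order that uses smaller jumps at higher orders. The matching lower bound holds for $d\ge6$, $\theta\le1$ and small steps. Both noise components are needed: if either is removed, no nontrivial guarantee holds with this uniformity.

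## 1 Introduction

**Setup.** Let $S=(z_1,\dots,z_n)$ be a dataset, let $\ell(w,z)$ be a loss that is differentiable in $w\in\mathbb R^d$, and let $\mathcal C\subset\mathbb R^d$ be compact and convex. We study the recursion
$$X_{k+1}=\Pi_{\mathcal C}\big(X_k-\eta g_S(X_k)+\sigma_\alpha\eta^{1/\alpha}\xi_k+\sigma_2\sqrt{2\eta}\,\zeta_k\big),\qquad g_S(w):=\frac1n\sum_{i=1}^n\mathrm{clip}_L\nabla\ell(w,z_i).\tag{1}$$
Here $\Pi_{\mathcal C}$ and $\mathrm{clip}_L$ are the projections onto $\mathcal C$ and onto the centered ball of radius $L$. The $\zeta_k$ are standard Gaussian, and the $\xi_k$ have characteristic function $e^{-\|u\|^\alpha}$ with $\alpha\in(0,2)$. All of them are independent, and only the last iterate is released.

Let $D$ bound the size of the domain and let $\mathcal S_g$ be the gradient sensitivity (see Section 3.1). Our results involve two quantities:
$$\tau:=\Big(\frac D{\sigma_\alpha}\Big)^\alpha,\qquad \theta:=\frac{\mathcal S_g\sqrt\tau}{n\sigma_2}.$$

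Dupuis et al. (2025) call the noise in (1) *multifractal*. They assume that the laws of the iterates are regular enough and satisfy a fractional Poincaré inequality. With the constant available on a bounded domain (Proposition 2), their time-uniform bound on the Rényi divergence of order $\beta$ reads
$$-\log(1-C\beta^2\theta^2).$$
They describe this guarantee as semi-concentrated and leave its dependence on $\beta$ open.

The same blow-up arises when the Gaussian composition bound is averaged over an exponentially distributed running time. This suggests a question: *do the stable jumps act only as random restarts, or do they also protect the orders beyond $1/\theta$?*

We show that they protect every order, including $\beta=\infty$. The worst-case privacy loss is of the order of
$$\Psi(\beta):=\min\big\{\beta\theta^2+\beta^{4/\alpha-1}\theta^{4/\alpha},\ \theta d^{1-\alpha/4}\big\}\asymp\begin{cases}\beta\theta^2,&\beta\theta\le1,\\ \beta^{4/\alpha-1}\theta^{4/\alpha},&1\le\beta\theta\le d^{\alpha/4},\\ \theta d^{1-\alpha/4},&\beta\theta\ge d^{\alpha/4}.\end{cases}$$

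**Related works.** For Gaussian noise, time-uniform Rényi bounds are known for smooth strongly convex or convex losses (Chourasia et al., 2021; Altschuler and Talwar, 2022), and for Hölder gradients (Chien and Li, 2024). Asoodeh and Diaz (2023) treat arbitrary losses on a bounded domain. They obtain $(\varepsilon,\delta)$-differential privacy (DP), but in the scaling of (1) their $\delta$ tends to $1$ as $\eta\to0$. Annamalai (2024) and Steinke et al. (2024) build non-convex losses that store the history of the algorithm in its last iterate. We borrow this idea for our lower bound, where the stored information must also survive the jumps.

For stable noise, Şimşekli et al. (2024) prove $(0,\delta)$-DP for smooth dissipative losses, without clipping or projection. Zawacki and Abed (2025) show that a single release with stable noise is purely private. Balle et al. (2019) study amplification by mixing kernels. Lin et al. (2025) turn approximate DP into pure DP by a post-processing step that mixes with the uniform law and adds Laplace noise. In (1), the jumps play a comparable role during training.

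| Paper | Noise | Assumptions | Time-uniform guarantee |
|---|---|---|---|
| Asoodeh and Diaz (2023) | Gaussian | B., S. | $(\varepsilon,\delta)$-DP, with $\delta\to1$ as $\eta\to0$ |
| Şimşekli et al. (2024) | stable | smooth, dissipative | $(0,\mathcal O(d^{(1+\alpha)/2}/n))$-DP |
| Dupuis et al. (2025) | multifractal | S., FPI, regular densities | $\mathcal O(\beta^2\theta^2)$ for $\beta\le c/\theta$ |
| **Theorems 6 and 9** | multifractal | B., S. | $\Theta(\Psi(\beta))$ for all $\beta\in(1,\infty]$ |

*Table 1: Simplified comparison. B.: bounded domain. S.: finite sensitivity or clipping. FPI: fractional Poincaré inequality.*

### 1.1 Contributions

- We bound the Rényi divergence by $C\Psi(\beta)$ for every loss and every number of iterations (Theorem 6). This gains a factor $\beta$ at the orders covered by Dupuis et al. (2025), and it covers all remaining orders. No functional inequality or density regularity is assumed.
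- We deduce pure DP with $\varepsilon=\mathcal O(\theta d^{1-\alpha/4})$, as well as a dimension-free $(\varepsilon,\delta)$ guarantee (Corollary 7). For small steps, the bounds extend to mini-batches (Theorem 8).
- We prove that all three regimes of $\Psi$ are attained (Theorem 9), and that neither noise component suffices alone (Theorem 10).

**Organization of the paper.** Section 2 collects the background. Section 3 contains the guarantees and Section 4 the lower bounds. The remaining proofs are in the appendix.

**Notations.** Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$. We write $\varphi_s$ for the law $\mathcal N(0,sI_d)$ and for its density, and $\Phi_\#\mu$ for a pushforward. A probability measure $\pi$ *has the factor* $\pi'$ if $\pi=\pi'*\pi''$ for some probability measure $\pi''$.

## 2 Preliminaries

### 2.1 Background on Rényi divergences

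For $\beta>1$, let
$$\mathrm E_\beta(\mu,\mu'):=\int\Big(\frac{d\mu}{d\mu'}\Big)^\beta d\mu',\qquad \mathrm R_\beta:=\frac{\log\mathrm E_\beta}{\beta-1},\qquad \mathrm R_\infty(\mu,\mu'):=\log\Big\|\frac{d\mu}{d\mu'}\Big\|_{L^\infty(\mu')}.$$
These are infinite unless $\mu\ll\mu'$. An algorithm is $(\beta,\varepsilon)$-Rényi DP if $\mathrm R_\beta\le\varepsilon$ between its outputs on any two datasets that differ in one entry. The case $\beta=\infty$ is pure $\varepsilon$-DP. For finite $\beta$, the property implies $(\varepsilon+\frac{\log(1/\delta)}{\beta-1},\delta)$-DP (Mironov, 2017).

We use the following known facts. For (i) and (ii), see van Erven and Harremoës (2014). Part (iii) is the contraction of $f$-divergences by the Dobrushin coefficient (Del Moral et al., 2003).

**Lemma 1.**

*(i) $\mathrm E_\beta$ is jointly convex and does not increase when the same Markov kernel is applied to both arguments. Both $\mathrm E_\beta$ and $\mathrm R_\beta$ are nondecreasing in $\beta$. For $\beta\in(1,\infty]$, $\mathrm R_\beta$ is weakly lower semicontinuous and $\mathrm R_\beta\ge2\,\mathrm{TV}^2$.*

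*(ii) Two translates of $\varphi_s$ at distance $r$ satisfy $\mathrm E_\beta=e^{\beta(\beta-1)r^2/(2s)}$ and $\mathrm{TV}\le r/\sqrt{2\pi s}$.*

*(iii) If a Markov kernel $Q$ satisfies $\mathrm{TV}(Q(x,\cdot),Q(x',\cdot))\le a$ for all $x,x'$, then $\mathrm E_\beta(\mu Q,\mu'Q)-1\le a\,(\mathrm E_\beta(\mu,\mu')-1)$.*

### 2.2 Stable laws and subordination

Let $(A_t)$ be the subordinator with $\mathbb Ee^{-\lambda A_t}=e^{-t(2\lambda)^{\alpha/2}}$, and let $G\sim\varphi_1$ be independent of it. Then $\sqrt{A_t}\,G$ has the law of $t^{1/\alpha}\xi_0$. Jumps of $A$ larger than $s$ occur at rate
$$\Lambda(s):=\frac{(2/s)^{\alpha/2}}{\Gamma(1-\alpha/2)}.$$
One such jump contributes noise with density
$$P_s(x):=\frac\alpha2s^{\alpha/2}\int_s^\infty\varphi_w(x)\,w^{-1-\alpha/2}\,dw,$$
which has the factor $\varphi_s$.

The density $f_A$ of $A_1$ is continuous, positive on $(0,\infty)$ and unimodal. It satisfies $f_A(0^+)=0$ and $f_A(w)\sim cw^{-1-\alpha/2}$ at infinity (Zolotarev, 1986). Hence $f_A(w)\lesssim(1+w)^{-1-\alpha/2}$, and the reverse bound holds when $w$ exceeds either $1$ or the mode. Since $f_A$ is nondecreasing below its mode,
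$$f_A(w)\lesssim\Big(\frac{1+w'}{1+w}\Big)^2f_A(w'),\qquad 0<w\le w'.\tag{2}$$

### 2.3 Fractional Poincaré inequalities on bounded sets

The next observation serves only for the comparison in Table 1.

**Proposition 2.** *Let $\nu_\alpha$ be the Lévy measure of $\xi_0$. If $\mu$ is supported in a set of diameter $D$, then every Borel $f\in L^2(\mu)$ satisfies*
$$\mathrm{Var}_\mu(f)\le\frac4{\Lambda(D^2)}\iint(f(x)-f(x+z))^2\,d\mu(x)\,d\nu_\alpha(z).$$

*Proof.* Let $s\ge D^2$ and let $x,x'$ lie in the support. The function $\min\{\varphi_s(y-x),\varphi_s(y-x')\}$ has integral at least $1/2$. Integrate the inequality $(f(x)-f(x'))^2\le2(f(x)-f(y))^2+2(f(x')-f(y))^2$ against it, and then against $\mu\otimes\mu$. This gives
$$\mathrm{Var}_\mu(f)\le4\iint(f(x)-f(x+z))^2\varphi_s(z)\,dz\,d\mu(x).$$
Conclude with $\nu_\alpha=\int_0^\infty\varphi_s\,|\Lambda'(s)|\,ds$. ∎

Together with the convolution lemma of Dupuis et al. (2025), this verifies their Poincaré hypothesis with a constant of order $\tau$ when $\eta\le\tau$. The proof uses only the jumps of variance at least $D^2$. The higher Rényi orders will be controlled by the smaller jumps.

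## 3 Differential Privacy at All Rényi Orders

### 3.1 Setup and assumptions

In this section $\sigma_\alpha,\sigma_2>0$, and the law of $X_0\in\mathcal C$ does not depend on the data.

**Assumption 1 (Sensitivity).** For all $w\in\mathcal C$ and all $z,z'$, we have $\|\mathrm{clip}_L\nabla\ell(w,z)-\mathrm{clip}_L\nabla\ell(w,z')\|\le\mathcal S_g$.

This holds for every loss with $\mathcal S_g=2L$. It also follows from the same bound on the unclipped gradients.

**Assumption 2 (Domain and step size).** We have $\mathrm{diam}(\mathcal C)+2\eta L\le D$, $\ \sigma_\alpha\eta^{1/\alpha}\le D$ and $\sigma_2\sqrt{2\eta}\le D$.

Fix neighboring datasets $S,S'$, with iterates $X_k,X_k'$. Let $Y_k,Y_k'$ be the iterates before projection, divided by $D$, with $Y_0=Y_0'=X_0/D$. Let $\mu_k,\mu_k'$ be their laws. By data processing, it suffices to compare these laws. We have
$$Y_{k+1}=\Phi(Y_k)+N_k,\qquad Y'_{k+1}=\Phi'(Y'_k)+N_k,\qquad N_k\sim\sqrt{v+A_h}\,G,$$
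where $h:=\eta/\tau\le1$ and $v:=2\sigma_2^2\eta/D^2\le1$. The Borel maps $\Phi,\Phi'$ take values in a common set $\mathcal K$, and
$$\mathrm{diam}(\mathcal K)\le1,\qquad\|\Phi-\Phi'\|_\infty\le\Delta:=\frac{\eta\mathcal S_g}{nD},\qquad\frac{\Delta^2}v=\frac{h\theta^2}2.\tag{3}$$
We use no other property of these maps.

### 3.2 Raising the Rényi order

Define
$$\mathcal M(\beta):=\sup_k\frac1\beta\log\mathrm E_\beta(\mu_k,\mu_k'),\qquad U(x):=d\log\Big(1+\frac{x^{4/\alpha}}d\Big).$$
For $\beta\ge2$ we have $\mathrm R_\beta(\mu_k,\mu_k')\le2\mathcal M(\beta)$. The next three lemmas are proved in Appendix B.1.

**Lemma 3 (Low orders).** *There is $c_0\in(0,1]$, depending only on $\alpha$, with the following property. If $\beta_*:=c_0/\theta\ge2$, then $\mathcal M(\beta_*)\le1/\beta_*$, and $\mathrm R_\beta(\mu_k,\mu_k')\lesssim\beta\theta^2$ for all $k$ and all $1<\beta\le\beta_*$.*

**Lemma 4 (Doubling the order).** *We have $\mathcal M(2)\lesssim1+U(2\theta)$. Moreover, for $\beta\ge2$,*
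$$\mathcal M(2\beta)\le\mathcal M(\beta)+C\,\frac{1+U(\beta\theta)}\beta+h\beta\theta^2.$$

**Lemma 5 (Infinite order).** *For $\beta\ge2$ and all $k$,*
$$\mathrm R_\infty(\mu_k,\mu_k')\le\mathcal M(\beta)+C\,\frac{d\log(2d/h)}\beta+C\theta\sqrt d.$$

Lemma 4 is the main step. With time measured in units of $\tau$, the Gaussian noise lets $\log\mathrm E_\beta$ grow at rate at most $\beta^2\theta^2/4$. We choose $s$ so that jumps of variance above $s$ arrive at twice this rate. At high orders these jumps are too small to restart the algorithm. However, each of them raises the integrability of the likelihood ratio, at a cost of order $U(\beta\theta)/\beta$. These costs are summable over dyadic $\beta$.

Iterating on an integrability exponent is Moser's (1960) method. Hypercontractivity was used to raise Rényi orders along Langevin dynamics by Vempala and Wibisono (2019). Reducing stable noise to Gaussian noise by subordination is also an established tool (Zhang, 2013).

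### 3.3 Privacy guarantees

**Theorem 6.** *Under Assumptions 1 and 2, for all $k\in\mathbb N$ and $\beta\in(1,\infty]$,*
$$\mathrm R_\beta\big(\mathrm{Law}(X_k),\mathrm{Law}(X_k')\big)\le C\min\big\{\beta\theta^2+\beta^{4/\alpha-1}\theta^{4/\alpha},\ \theta d^{1-\alpha/4}\big\}.$$

*Proof.* Let $\beta_j:=2^j\max(2,\beta_*)$ and $x_j:=\beta_j\theta\ge c_0$. Then $U(x_j)\ge\log(1+c_0^{4/\alpha})\gtrsim1$. Lemma 3 (if $\beta_*\ge2$) or Lemma 4 (otherwise) gives $\mathcal M(\beta_0)\lesssim U(x_0)/\beta_0$. Iterating Lemma 4,
$$\mathcal M(\beta_j)\le C\theta\sum_{i\le j}\frac{U(x_i)}{x_i}+\theta h\sum_{i<j}x_i.\tag{4}$$

*First bound.* Since $U(x)\le x^{4/\alpha}$ and $h\le1$, (4) gives $\mathcal M(\beta_j)\lesssim\theta(x_j^{4/\alpha-1}+x_j)$. For $\beta\ge\beta_0$, apply this with $\beta\le\beta_j<2\beta$. For $\beta<\beta_0$, use Lemma 3 if $\beta_*\ge2$, and $\mathrm R_\beta\le\mathrm R_2$ otherwise.

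*Second bound.* With $y_i:=x_id^{-\alpha/4}$,
$$\sum_{i\ge0}\frac{U(x_i)}{x_i}=d^{1-\alpha/4}\sum_{i\ge0}\frac{\log(1+y_i^{4/\alpha})}{y_i}\lesssim d^{1-\alpha/4},$$
because the $y_i$ double at each step and the summand is $\lesssim\min(y_i,y_i^{-1/2})$. Let $j$ be the first index with $x_j\ge d^{\alpha/4}\log(2d/h)$. Since $\alpha<2$,
$$h\sum_{i<j}x_i\le2h\,d^{\alpha/4}\log(2d/h)\lesssim d^{1-\alpha/4}.$$
Thus $\mathcal M(\beta_j)\lesssim\theta d^{1-\alpha/4}$. We also have $d\log(2d/h)/\beta_j\le\theta d^{1-\alpha/4}$ and $\sqrt d\le d^{1-\alpha/4}$. Lemma 5 at order $\beta_j$ now bounds $\mathrm R_\infty$, and hence every $\mathrm R_\beta$. ∎

**Corollary 7.** *Under Assumptions 1 and 2, for every $k$, the release of $X_k$ satisfies:*

1. *pure $\varepsilon$-DP with $\varepsilon=C\theta d^{1-\alpha/4}$;*
2. *zero-concentrated DP (Bun and Steinke, 2016), namely $\mathrm R_\beta\le C\beta\theta^2d^{1-\alpha/2}$ for all $\beta>1$;*
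3. *$(\varepsilon,\delta)$-DP with $\varepsilon=C\theta\,(\log(1/\delta))^{1-\alpha/4}$, whenever $\theta\le1$ and $\delta\le1/e$.*

*Proof.* The first claim is the case $\beta=\infty$. For the second, put $x=\beta\theta$ and note that
$$\Psi(\beta)/(\beta\theta^2)=\min\{1+x^{4/\alpha-2},\,d^{1-\alpha/4}/x\}\le2d^{1-\alpha/2}.$$
For the third, convert the bound at order $\beta=2(\log(1/\delta))^{\alpha/4}/\theta$. ∎

None of these bounds involves $\eta$ or $k$. By lower semicontinuity, they pass to all weak limits of the iterates, including stationary laws and continuous-time limits obtained in this way.

### 3.4 Extension to mini-batches

**Theorem 8.** *At each step, replace $g_S$ by the average over an independent, uniformly chosen batch of size $b<n$. Suppose that Assumptions 1 and 2 hold, that $\theta\le1$, and that $\sqrt{hd}\,\log(2d/h)\le c\,b/n$ for a small enough $c$. Then Theorem 6 and Corollary 7 remain valid.*

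*Proof.* See Appendix B.2. ∎

## 4 Matching Lower Bounds

### 4.1 Statements

**Theorem 9.** *Fix $d\ge6$, $n\ge1$, $\beta\in(1,\infty]$ and $\mathcal S_g,D,\sigma_\alpha,\sigma_2>0$ with $\theta\le1$. For every sufficiently small $\eta$, there exist $\mathcal C$, $L$ and a $C^\infty$ loss satisfying Assumptions 1 and 2, together with neighboring datasets, a starting point and a time $k$, such that*
$$\mathrm R_\beta\big(\mathrm{Law}(X_k),\mathrm{Law}(X_k')\big)\ge c\,\Psi(\beta).$$

**Theorem 10.** *Fix $d\ge6$, $n\ge1$ and $\mathcal S_g,D>0$, and suppose that exactly one of $\sigma_\alpha,\sigma_2$ is zero. Consider the supremum of $\mathrm{TV}(\mathrm{Law}(X_k),\mathrm{Law}(X_k'))$ over all $k$ and all instances with a $C^\infty$ loss that satisfy Assumption 1 and $\mathrm{diam}(\mathcal C)+2\eta L\le D$. This supremum tends to $1$ as $\eta\to0$.*

The proofs are in Appendix B.3. Both use the following construction.

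### 4.2 A loss that runs a finite-memory test

We make (1) simulate a finite automaton that tests which dataset is in use, in the spirit of Hellman and Cover (1970). The automaton must win $m$ consecutive rounds of a slightly biased game. Each round lasts a time of order $\tau m^{-\alpha/2}$ and has bias of order $\theta m^{-\alpha/4}$. A block of $m$ coordinates detects the jumps that could corrupt the memory.

**Domain.** Rescale space so that $D=22$; this does not change $\theta$. Fix integers $1\le m\le(d-4)/2$ and $K\ge2$, and a number $\kappa\in(0,1)$. Put $M:=K^2$. Write
$$w=(w^{\rm s},w^{\rm c},w^{\rm l},w^{\rm a},w^{\rm o})\in\mathbb R\times\mathbb R^2\times\mathbb R^{m+1}\times\mathbb R^m\times\mathbb R^{d-2m-4}.$$
The blocks are the sensor, the counter, the level, the alarm and the unused coordinates. With $\bar B_r$ the closed centered ball of radius $r$, let
$$\mathcal C:=[-1,1]\times[-2,2]^2\times\bar B_2\times\bar B_1\times\bar B_1,\qquad L:=7/\eta.$$
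Then $\mathcal C\subset\bar B_4$, so $\mathrm{diam}(\mathcal C)+2\eta L\le22$.

**Encoding.** The states are $\dagger$ (lost), $\top$ (won), and the integer pairs $(j,i)$ with $0\le j<m$ and $|i|<M$. Write $i=i_1+Ki_2$ with integers $|i_1|,|i_2|\le K$. With $e_0,\dots,e_m$ the standard basis of $\mathbb R^{m+1}$, set
$$\mathrm{enc}(j,i):=(0,(i_1,i_2)/K,e_j,0,0),\qquad\mathrm{enc}(\top):=(0,0,e_m,0,0),\qquad\mathrm{enc}(\dagger):=0.$$

**Decoding.** Set $\mathrm{dec}(w):=\dagger$ if $\|w^{\rm a}\|>\kappa/4$, or if no $e_j$ is within distance $1/4$ of $w^{\rm l}$. Otherwise let $e_j$ be that vector. If $j=m$, set $\mathrm{dec}(w):=\top$. If $j<m$, compute
$$i:=[Kw^{\rm c}_1]+K[Kw^{\rm c}_2]+\mathrm{sgn}(w^{\rm s}),$$
where $[\cdot]$ is the nearest integer. Then $\mathrm{dec}(w)$ is $(j,i)$ if $|i|<M$, is $\dagger$ if $i\le-M$, and is $(j+1,0)$ if $i\ge M$. Here $(m,0)$ means $\top$.

**Reference chain.** Let $F:=\mathrm{enc}\circ\mathrm{dec}$ and $\varrho:=\eta\mathcal S_g/(2n)$, and let $e^{\rm s}$ be the unit vector of the sensor. Here and in Appendix B.3, $N_k$ denotes the noise added in the $k$-th step of (1). Define
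$$\bar X^\pm_k:=\Pi_{\mathcal C}\big(F(\bar X^\pm_{k-1})\pm\varrho e^{\rm s}+N_k\big),\qquad\bar X_0^\pm:=(1,(-1/K,0),e_0,0,0).\tag{5}$$
The starting point decodes to $(0,0)$.

**Loss.** The map $F$ is locally constant outside the closed set
$$Z:=\{w^{\rm s}=0\}\cup\{\|w^{\rm a}\|=\kappa/4\}\cup\bigcup_{r=1,2}\{Kw_r^{\rm c}\in\mathbb Z+\tfrac12\}\cup\bigcup_j\{\|w^{\rm l}-e_j\|=\tfrac14\}.$$
The projection acts blockwise, so $\Pi_{\mathcal C}^{-1}(Z)\subset Z$. Since $Z$ is Lebesgue-null, the chain (5) almost surely avoids it.

Let $\psi_\epsilon$ be a smooth cutoff that vanishes near $Z$ and equals $1$ at distance at least $\epsilon$ from $Z$. For $z\in\{-1,0,1\}$, put
$$\ell(w,z):=\psi_\epsilon(w)\frac{\|w-F(w)\|^2}{2\eta}+\frac{\mathcal S_g}2(1-zw^{\rm s}),\qquad S^\pm:=(\pm1,0,\dots,0).$$
This loss is $C^\infty$ and satisfies Assumption 1.

On $\mathcal C$ we have $\|w-F(w)\|\le6$. So for small $\eta$, at distance more than $\epsilon$ from $Z$, clipping is inactive and the update (1) coincides with (5). For each fixed $k$, the law of $X_k$ under $S^\pm$ therefore converges in total variation to that of $\bar X_k^\pm$ as $\epsilon\to0$. By lower semicontinuity, it suffices to prove both theorems for (5).

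## 5 Conclusion

On a bounded domain, the Gaussian component of multifractal noise limits how fast the iterates gain information about a record. The stable component limits how much of that information they retain. Together they give pure DP for arbitrary losses, and the worst-case Rényi curve is $\Psi$ up to constants.

**Limitations and future work.** We do not track the dependence of the constants on $\alpha$, and they degenerate as $\alpha\to2$. The hard losses have gradients of order $1/\eta$ and live on a product domain. Theorem 9 therefore shows optimality among bounds that do not involve the Lipschitz or smoothness constants of the loss; smaller loss classes may admit better bounds. We have not studied utility, unbounded domains, or mini-batches with large steps.

## Appendix A. Technical Lemmas

**Lemma 11 (Smoothing by one jump).** *Let $\nu,\nu'$ be probability measures on $\mathcal K$. Let $\beta\ge2$, $s>0$ and $u(s):=d\log(1+\frac1{ds})$.*

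*(a) Suppose a positive density $p$ satisfies $p(x)\le e^up(x')$ whenever $\|x-x'\|\le1$. Then, pointwise,*
$$\nu*p\le\big(e^u\,\mathrm E_\beta(\nu,\nu')\big)^{1/\beta}\;\nu'*p.$$

*(b) If $\pi$ has the factor $\varphi_s$, then $\mathrm E_{4\beta}(\nu*\pi,\nu'*\pi)\le e^{28/s}\,\mathrm E_\beta(\nu,\nu')^4$.*

*(c) If $\pi$ has the factor $P_s$, then $\mathrm E_{4\beta}(\nu*\pi,\nu'*\pi)\le e^{41u(s)}\,\mathrm E_\beta(\nu,\nu')^4$ and $\mathrm E_2(\nu*\pi,\nu'*\pi)\le e^{3u(s)}$.*

*Proof.* For the bounds involving $\mathrm E_\beta(\nu,\nu')$, we may assume that $f:=d\nu/d\nu'$ exists. For a positive density $p$, put $k(x,y):=p(y-x)/(\nu'*p)(y)$. Then $k(\cdot,y)\nu'$ is a probability measure, and
$$g(y):=\frac{\nu*p}{\nu'*p}(y)=\int f(x)k(x,y)\,d\nu'(x).$$

(a) Here $k\le e^u$, so Jensen's inequality gives $g^\beta\le\int f^\beta k\,d\nu'\le e^u\mathrm E_\beta(\nu,\nu')$.

(b) By data processing, we may take $\pi=p=\varphi_s$. By the Jensen and Cauchy–Schwarz inequalities,
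$$g^{4\beta}\le\Big(\int f^{\beta/2}k\,d\nu'\Big)^8\le\mathrm E_\beta(\nu,\nu')^4\int k^8\,d\nu'.$$
Now integrate in $y$ against $\nu'*p$. For each $x\in\mathcal K$, the integral of $k(x,\cdot)^8$ equals $\mathrm E_8(\delta_x*p,\nu'*p)$. This is at most $e^{28/s}$ by convexity and Lemma 1(ii).

(c) If $s\ge1/d$, then $1/s\le u(s)/\log2$. The first claim follows from (b), and the second from convexity and Lemma 1(ii).

If $s<1/d$, put $\lambda:=1+\frac1{ds}\ge2$. For $\|x-x'\|\le1$ we have $\|x'\|^2/\lambda\le\|x\|^2+1/(\lambda-1)$. Hence
$$\varphi_{\lambda w}(x')\ge\lambda^{-d/2}e^{-d/2}\varphi_w(x),\qquad w\ge s.$$
Restricting the integral that defines $P_s(x')$ to $[\lambda s,\infty)$ and rescaling gives
$$P_s(x')\ge\lambda^{-(d+\alpha)/2}e^{-d/2}P_s(x)\ge e^{-3u(s)}P_s(x).$$
The first claim follows from (a) and data processing. The second follows from $\nu*P_s\le e^{3u(s)}\,\nu'*P_s$. ∎

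**Lemma 12 (The noise density).** *Let $h,v\in(0,1]$, and let $p$ be the density of $\sqrt{v+A_h}\,G$. Then*
$$\sup_{\|x-x'\|\le1}\log\frac{p(x)}{p(x')}\lesssim d\log\frac{2d}h,\qquad\|\nabla\log p\|_\infty\lesssim\sqrt{\frac{d+\log(1/h)}v}.$$

*Proof.* Let $p_1(x)=\int\varphi_w(x)f_A(w)\,dw$ be the density of $\xi_0$, and put $r:=1+\|x\|$. Restricting to $w\in[r^2,2r^2]$ gives $p_1(x)\gtrsim(4\pi)^{-d/2}r^{-d-\alpha}$. The bound $f_A(w)\lesssim w^{-1-\alpha/2}$ gives $p_1(x)\lesssim\Gamma(\frac{d+\alpha}2)\|x\|^{-d-\alpha}$. Fourier inversion gives $p_1\le\Gamma(1+d/\alpha)$. Together,
$$\big|\log p_1(x)+(d+\alpha)\log(1+\|x\|)\big|\lesssim d\log(2d).$$
By scaling, the first claim holds for the density of $h^{1/\alpha}\xi_0$. It is preserved by convolution with $\varphi_v$.

For the second claim, let $f_V$ be the density of $v+h^{2/\alpha}A_1$. By (2) and $v\le1$, we have $f_V(w/2)\lesssim h^{-4/\alpha}f_V(w)$ for all $w$. Fix $x$, and let $\langle\cdot\rangle$ denote integration against the probability density $w\mapsto\varphi_w(x)f_V(w)/p(x)$. Since $e^{\|x\|^2/(4w)}\varphi_w(x)=2^{d/2}\varphi_{2w}(x)$, we get
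$$\big\langle e^{\|x\|^2/(4w)}\big\rangle\lesssim2^{d/2}h^{-4/\alpha}.$$
Jensen's inequality gives $\langle\|x\|^2/w\rangle\lesssim d+\log(1/h)$. Finally, since $w\ge v$,
$$\|\nabla\log p(x)\|=\langle\|x\|/w\rangle\le v^{-1/2}\langle\|x\|^2/w\rangle^{1/2}.\qquad∎$$

## Appendix B. Omitted Proofs

### B.1 Proofs of Section 3.2

Suppose that $\pi$ has the factor $\varphi_v$. Compare the joint laws of $(Y,\Phi(Y)+\sqrt vG)$ and $(Y',\Phi'(Y')+\sqrt vG)$, where $Y\sim\mu$ and $Y'\sim\mu'$. Lemma 1 and (3) give
$$\mathrm E_\beta(\Phi_\#\mu*\pi,\ \Phi'_\#\mu'*\pi)\le e^{h\beta^2\theta^2/4}\,\mathrm E_\beta(\mu,\mu').\tag{6}$$

Fix $s>0$. The probability that $A$ has a jump larger than $s$ during $[0,h]$ is $q:=1-e^{-h\Lambda(s)}$. Conditioning on this event writes the law of the noise as $(1-q)\pi_0+q\pi_1$. Both $\pi_0$ and $\pi_1$ have the factor $\varphi_v$. Moreover, $\pi_1$ has the factor $P_s$, because the size of the first large jump is independent of the rest of $A_h$. Put
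$$\rho_k:=\Phi_\#\mu_k*\pi_1,\qquad\tilde\rho_k:=\Phi'_\#\mu_k*\pi_1,\qquad\rho_k':=\Phi'_\#\mu_k'*\pi_1.$$
These measures have positive densities. We write $f:=d\rho_k/d\tilde\rho_k$ and $g:=d\tilde\rho_k/d\rho_k'$.

By joint convexity and (6), the sequence $m_k:=\mathrm E_\beta(\mu_k,\mu_k')$ satisfies $m_0=1$ and
$$m_{k+1}\le(1-q)e^{h\beta^2\theta^2/4}m_k+q\,\mathrm E_\beta(\rho_k,\rho_k').\tag{7}$$

**Proof of Lemma 3.** Take $s=16$ and $\beta=2\beta_*$, so that $\beta\theta=2c_0$. We have
$$\mathrm E_\beta(\rho_k,\rho_k')=\mathrm E_\beta(\tilde\rho_k,\rho_k')+\int(f^\beta-1)g^{\beta-1}\,d\tilde\rho_k.$$
By Lemma 1(ii) and (iii), the first term is at most $1+m_k/8$. By (6) and Lemma 11(b), respectively,
$$\int(f^\beta-1)^2d\tilde\rho_k\le\mathrm E_{2\beta}(\rho_k,\tilde\rho_k)-1\le e^{4c_0^2}-1,\qquad\int g^{2\beta-2}d\tilde\rho_k\le\mathrm E_{4\beta}(\tilde\rho_k,\rho_k')^{1/2}\le4m_k^2.$$
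For small $c_0$, the Cauchy–Schwarz inequality thus gives $\mathrm E_\beta(\rho_k,\rho_k')\le1+m_k/4$.

Since $q\ge h(1-e^{-\Lambda(16)})$, we can also ensure that $e^{hc_0^2}\le1+q/4$. Then (7) gives $m_{k+1}\le(1-q/2)m_k+q$. Hence $\mathrm E_{2\beta_*}(\mu_k,\mu_k')\le2$ for all $k$, which proves the first claim. The same bound holds with $\mu_k$ and $\mu_k'$ exchanged.

Let $\mathcal L:=\log(d\mu_k/d\mu_k')$, and take expectations under $\mu_k'$. Then $\mathbb E\mathcal L\le0$ and
$$\mathbb Ee^{\beta_*|\mathcal L|}\le\mathrm E_{\beta_*}(\mu_k,\mu_k')+\mathrm E_{\beta_*+1}(\mu_k',\mu_k)\le4.$$
For any order $2\le\beta\le\beta_*$, expanding the exponential gives
$$\mathrm E_\beta(\mu_k,\mu_k')-1\le\mathbb E[e^{\beta\mathcal L}-1-\beta\mathcal L]\le(\beta/\beta_*)^2\,\mathbb Ee^{\beta_*|\mathcal L|}.$$
So $\mathrm R_\beta\le8\beta/\beta_*^2$. Orders below $2$ follow by monotonicity. ∎

**Proof of Lemma 4.** For a given order $\beta\ge2$, choose $s$ with $\Lambda(s)=\beta^2\theta^2/2$. Then $1/s\asymp(\beta\theta)^{4/\alpha}$, so $u(s)\lesssim U(\beta\theta)$. The coefficient of $m_k$ in (7) is $e^{-h\Lambda(s)/2}$, and $q\le2(1-e^{-h\Lambda(s)/2})$. By induction,
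$$\sup_k\mathrm E_\beta(\mu_k,\mu_k')\le2\sup_k\mathrm E_\beta(\rho_k,\rho_k').\tag{8}$$
At order $2$, this and Lemma 11(c) prove the first claim.

For the second claim, use (8) at order $2\beta$, with the corresponding $s$. The Cauchy–Schwarz inequality gives
$$\mathrm E_{2\beta}(\rho_k,\rho_k')=\int\big(f^{2\beta}g^{1/2}\big)g^{2\beta-1/2}\,d\rho_k'\le\mathrm E_{4\beta}(\rho_k,\tilde\rho_k)^{1/2}\,\mathrm E_{4\beta}(\tilde\rho_k,\rho_k')^{1/2}.$$
By (6), the first factor is at most $e^{2h\beta^2\theta^2}$. By Lemma 11(c) and data processing, the second is at most $e^{CU(\beta\theta)+2\beta\mathcal M(\beta)}$. Take logarithms and divide by $2\beta$. ∎

**Proof of Lemma 5.** Let $p$ be the noise density. Pointwise,
$$\mu_{k+1}=\Phi_\#\mu_k*p\le e^{\Delta\|\nabla\log p\|_\infty}\;\Phi'_\#\mu_k*p.\tag{9}$$
By (3) and Lemma 12,
$$\Delta\|\nabla\log p\|_\infty\lesssim\theta\sqrt{h(d+\log(1/h))}\lesssim\theta\sqrt d.$$
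Now apply Lemma 11(a) to $\Phi'_\#\mu_k$ and $\Phi'_\#\mu_k'$, with $u\lesssim d\log(2d/h)$ given by Lemma 12. ∎

### B.2 Proof of Theorem 8

The maps $\Phi,\Phi'$ become Markov kernels with values in $\mathcal K$. Only (6) and (9) need new proofs. We establish them, with $\theta$ and $\Delta$ multiplied by an absolute constant, by the usual subsampling argument (Wang et al., 2019).

The first bound of Theorem 6 is needed only when $\beta\theta\le d^{\alpha/4}$, since the second bound is smaller otherwise. Therefore (6) is used only at orders $2\le\beta\lesssim\sqrt d\log(2d/h)/\theta$.

Put $r:=b/n$, and let $i_0$ be the index at which the datasets differ. Draw an ordered sample of $b$ distinct indices other than $i_0$. With probability $r$, replace the last one by $i_0$. The resulting batch is uniform.

Condition on the current point and on the ordered sample. After adding noise, the two laws are $(1-r)Q_0+rQ_1$ and $(1-r)Q_0+rQ_2$, where the $Q_i$ are translates of the noise law at mutual distance at most $\Delta/r$. Let $\mathcal L_i:=\log(dQ_i/dQ_0)$. The derivative of $x\mapsto\log(1-r+re^x)$ lies between $0$ and $\min(1,re^{|x|})$. So the log-likelihood ratio $\mathcal L$ of the two mixtures satisfies
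$$|\mathcal L|\le|\mathcal L_1-\mathcal L_2|\,\min\big(1,re^{|\mathcal L_1|+|\mathcal L_2|}\big).\tag{10}$$

For (6), take the noise $\varphi_v$ and put $a:=\Delta/(r\sqrt v)=\theta\sqrt{h/2}/r$. The step size condition ensures that $\beta a\le1$. Under each $Q_j$, each $\mathcal L_i$ is Gaussian with mean $\mathcal O(a^2)$ and variance at most $a^2$. Taking expectations under the second mixture and using (10),
$$\mathrm E_\beta-1\le\mathbb E[e^{\beta\mathcal L}-1-\beta\mathcal L]\le\beta^2\,\mathbb E[\mathcal L^2e^{\beta|\mathcal L|}]=\mathcal O(\beta^2r^2a^2)=\mathcal O(h\beta^2\theta^2).$$
This is uniform in the conditioning, so (6) follows as before.

For (9), take the noise $p$. Lemma 12 and the step size condition give $|\mathcal L_i|\le\Delta\|\nabla\log p\|_\infty/r\le1$. Then (10) gives $|\mathcal L|\le2e^2\Delta\|\nabla\log p\|_\infty$, and we integrate over the conditioning. ∎

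### B.3 Proofs of Section 4

We work with the chain (5). A step is an *alarm* if $\|N^{\rm a}\|>\kappa/4$. It is a *fault* if it is not an alarm and $\|(N^{\rm c},N^{\rm l})\|>1/4$.

An alarm sends the decoded state to $\dagger$. In a step that is neither an alarm nor a fault, the level is read correctly, the states $\dagger$ and $\top$ are unchanged, and the counter is incremented by
$$\mathrm{sgn}(N^{\rm s}\pm\varrho)+\chi,\qquad\chi:=[KN_1^{\rm c}]+K[KN_2^{\rm c}].$$
The *ideal automaton* follows these rules and treats faults as ordinary steps. It agrees with $\mathrm{dec}(\bar X_k^\pm)$ until the first fault.

Let $W_k^\pm$ be the sum of the first $k$ increments. Put $I_l:=\mathbf 1\{|N_l^{\rm s}|<\varrho\}$, $\ s_l:=\mathrm{sgn}(N_l^{\rm s})$ and $p_0:=\mathbb EI_1$. Then
$$W_k^\pm=\sum_{l\le k}s_l(1-I_l)+H_k\pm J_k,\qquad H_k:=\sum_{l\le k}\chi_l,\qquad J_k:=\sum_{l\le k}I_l.\tag{11}$$
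The $\chi_l$ are i.i.d. and symmetric. Truncation at $M$ and Kolmogorov's inequality give, for $a\in(0,1]$,
$$\mathbb P\Big(\max_{l\le k}|H_l|>aM\Big)\le ka^{-2}\,\mathbb E\min(1,\chi^2/M^2).\tag{12}$$

**Lemma 13.** *Fix $m$, $\kappa$ and $t>0$. Let $K:=\lfloor(t/\eta)^{1/4}\rfloor$ and $N':=(N^{\rm c},N^{\rm l},N^{\rm a})$. As $\eta\to0$:*

*(a) $M^2\,\mathbb P(\|N'\|>\kappa/4)\le C\kappa^{-\alpha}m^{\alpha/2}\sigma_\alpha^\alpha t+o(1)$;*

*(b) $\mathbb P(\text{fault})\le3(2\kappa)^m\,\mathbb P(\|N'\|>\kappa/4)$;*

*(c) $M^2\,\mathbb E\min(1,\chi^2/M^2)\le C\sigma_\alpha^\alpha t+o(1)$;*

*(d) if $\sigma_2>0$, then $Mp_0\to\gamma:=\mathcal S_g\sqrt t/(2\sqrt\pi\,n\sigma_2)$.*

*Proof.* We have $M^2\eta\le t$ and $M^2\eta\to t$. The Gaussian part of the noise has norm at most $1/(4K)$, except with probability $o(\eta)$.

(a) The stable part of $N'$ has the law of $\sigma_\alpha\eta^{1/\alpha}\sqrt{A_1}G$ with $G$ standard Gaussian in $\mathbb R^{2m+3}$. Use $\mathbb P(A_1>x)\lesssim x^{-\alpha/2}$ and $\mathbb E\|G\|^\alpha\le(2m+3)^{\alpha/2}$.

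(b) A fault implies both $\|N'\|>\kappa/4$ and $\|N^{\rm a}\|\le\kappa\|(N^{\rm c},N^{\rm l})\|$. The direction of $N'$ is uniform and independent of its norm. For independent standard Gaussians $G_1\in\mathbb R^m$ and $G_2\in\mathbb R^{m+3}$,
$$\mathbb P(\|G_1\|\le\kappa\|G_2\|)\le\mathbb Ee^{\|G_2\|^2/4-\|G_1\|^2/(4\kappa^2)}=2^{\frac{m+3}2}\Big(1+\frac1{2\kappa^2}\Big)^{-m/2}\le3(2\kappa)^m.$$

(c) We have $|[x]|\le2|x|\mathbf 1\{|x|\ge1/2\}$. When the Gaussian part is at most $1/(4K)$, it follows that $|\chi|/M\le4\sigma_\alpha\eta^{1/\alpha}(|\xi_1^{\rm c}|+|\xi_2^{\rm c}|)$. Conclude with $\mathbb E\min(1,a^2|\xi_1^{\rm c}|^2)\lesssim a^\alpha$.

(d) The variable $N^{\rm s}/\sqrt\eta$ is $\mathcal N(0,2\sigma_2^2)$ plus an independent term that tends to $0$ in probability. Also $\varrho/\sqrt\eta\to0$. Hence $p_0\sim2\varrho/\sqrt{4\pi\sigma_2^2\eta}$. ∎

Independently of the noise, *mark* each step with probability $M^{-2}$. Let $T$ be the number of steps before the first mark. Let $T_\dagger$ be the first step that is marked or is an alarm. Let $a^\pm$ be the probability that $W^\pm$ first leaves $(-M,M)$ upward, and does so before step $T_\dagger$.

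**Lemma 14 (One round).** *In the setting of Lemma 13, let $0<\gamma\le1/100$. Suppose that $M^2\,\mathbb P(\text{alarm})\le1$ and $M^2\,\mathbb E\min(1,\chi^2/M^2)\le10^{-6}$ for small $\eta$. There is an absolute constant $c_2\in(0,1)$ such that, for small $\eta$,*
$$a^-\ge c_2,\qquad a^+-a^-\ge c_2\gamma.$$

*Proof.* By reflection symmetry, the signs $s_l$ are fair and independent of the $\sigma$-algebra $\mathcal G$ generated by the marks, the $|N_l^{\rm s}|$ and the other noise coordinates.

Apply Skorokhod's embedding to $\sum s_l$. Apply Kolmogorov's inequality to $\sum s_lI_l$ and $J_k-kp_0$, whose variances are $\mathcal O(M)$ for $k\le2M^2$. By (11), we can realize a Brownian motion $B$, independent of $\mathcal G$, such that with $u_k:=k/M^2$,
$$\max_{k\le2M^2}\Big|\frac{W_k^\pm}M-B_{u_k}-\frac{H_k}M\mp\gamma u_k\Big|<\frac\gamma8\quad\text{with probability }1-o(1).\tag{13}$$

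The time $T_\dagger$ is geometric with parameter in $[M^{-2},2M^{-2}]$, so $\mathbb P(M^2<T_\dagger\le2M^2)\ge1/10$ for small $\eta$. By (12), $\max_{k\le2M^2}|H_k|\le M/100$ with probability at least $0.98$.

Write $B_u=\min(u,1)B_1+\tilde B_u$, where $\tilde B$ is independent of $B_1$. Let $\mathsf E$ be the intersection of the two preceding events with $\{\sup_{u\le2}|\tilde B_u|\le1/100\}$. This event is independent of $B_1$, and its probability is bounded below by an absolute constant.

On $\mathsf E$, the numbers $r_k:=\tilde B_{u_k}+H_k/M-\gamma u_k$ satisfy $|r_k|\le1/25$ for $k<T_\dagger$. The function
$$f(x):=\max_{1\le k<T_\dagger}\{\min(u_k,1)\,x+r_k\}$$
is independent of $B_1$, nondecreasing and $1$-Lipschitz. It satisfies $|f(x)-x|\le1/25$ for $x\ge0$.

Suppose that $\mathsf E$ and (13) hold and that $B_1\ge0$. Then neither walk reaches $-M$ before $T_\dagger$. If $B_1\ge2$, then $W^-$ reaches $M$ before $T_\dagger$. This proves the first claim.

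The set of $x\in[0.9,1.1]$ with $1-\gamma/2<f(x)<1-\gamma/4$ has length at least $\gamma/4$. If $B_1$ lies in this set, then $W^-$ stays below $M$ before $T_\dagger$. The maximum defining $f(B_1)$ is then attained at some $k$ with $u_k\ge1/2$, and there
$$W_k^+/M>1-\gamma/2+\gamma-\gamma/8>1.$$
So $W^+$ wins the round and $W^-$ does not. Since $W^+\ge W^-$, a win of $W^-$ always implies a win of $W^+$. Thus $a^+-a^-$ is at least an absolute multiple of $\gamma$, minus $o(1)$. As $\gamma$ is fixed, this proves the second claim. ∎

**Proof of Theorem 9.** Take $\kappa:=c_2^2/96$ and $t:=c_1m^{-\alpha/2}\sigma_\alpha^{-\alpha}$. By Lemma 13 and $\theta\le1$, we can choose $c_1$, depending only on $\alpha$, so that for small $\eta$ Lemma 14 applies and $M^2\mathbb P(\|N'\|>\kappa/4)\le1$. Then $\gamma\asymp\theta m^{-\alpha/4}$, and
$$\omega:=M^2\,\mathbb P(\text{fault})\le3(2\kappa)^m\le c_2^{m+1}/16.$$

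*Step 1: the ideal automaton.* Let $Q^\pm$ be the probability that it is in state $\top$ at time $T$. This happens exactly when it wins $m$ rounds before $T_\dagger$ and step $T_\dagger$ is marked. By the strong Markov property, $Q^\pm=c_\top(a^\pm)^m$, where $c_\top\in[1/2,1]$ is the probability that step $T_\dagger$ is marked.

Put $\lambda:=(1+c_2\gamma)^m-1\ge c_2\gamma$. Lemma 14 gives
$$Q^-\ge c_2^m/2,\qquad\omega\le c_2Q^-/8,\qquad Q^+-Q^-\ge\lambda Q^-.$$

*Step 2: the faults.* Let $P^\pm:=\mathbb P(\mathrm{dec}(\bar X_T^\pm)=\top)$. Let $\mathsf F$ be the event that one of the first $T$ steps is a fault. Then $|P^\pm-Q^\pm|\le\mathbb P(\mathsf F)\le\omega$.

We also need these two errors to nearly cancel. Condition on everything except the Gaussian part of the sensor noise; this determines $T$ and $\mathsf F$. The indicator that the true automaton ends in $\top$, minus the same indicator for the ideal one, is then a function of $(N_l^{\rm s}\pm\varrho)_{l\le T}$. This function is the same for both signs, is bounded by $1$, and vanishes off $\mathsf F$.

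By Lemma 1(ii), the two conditional laws of this vector are within total variation distance $\gamma\sqrt T/M$. Since $\mathbb ET^{3/2}\le2M^3$,
$$|(P^+-Q^+)-(P^--Q^-)|\le\frac{2\gamma}M\,\mathbb P(\text{fault})\,\mathbb ET^{3/2}\le4\gamma\omega\le\frac{\lambda Q^-}2.$$
Hence $P^+-P^-\ge\lambda Q^-/2$ and $Q^-/2\le P^-\le2Q^-$. It follows that $P^+/P^-\ge1+\lambda/4\ge(1+\lambda)^{1/4}$. So there are $c_3,C_3$, depending only on $\alpha$, with
$$\log\frac{P^+}{P^-}\ge c_3\theta m^{1-\alpha/4},\qquad P^+\ge P^-\ge e^{-C_3m}.\tag{14}$$

*Step 3: the choice of $m$.* Let $\mathrm R:=\sup_k\mathrm R_\beta(\mathrm{Law}(\bar X_k^+),\mathrm{Law}(\bar X_k^-))$. By joint convexity and data processing, $\mathrm R$ is at least the divergence between the Bernoulli laws with means $P^+$ and $P^-$. By (14),
$$\mathrm R\ge c_3\theta m^{1-\alpha/4}-\frac{C_3m}{\beta-1},\tag{15}$$
where the last term is absent if $\beta=\infty$. Put $C_4:=\max(2,4C_3/c_3)$.

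If $\beta\theta\ge C_4$, then $\beta\ge2$. Take
$$m:=\big\lfloor\min\{(\beta\theta/C_4)^{4/\alpha},\,(d-4)/2\}\big\rfloor\ge1.$$
The second term in (15) is then at most half of the first. Therefore
$$\mathrm R\gtrsim\theta\min\{(\beta\theta)^{4/\alpha},d\}^{1-\alpha/4}\gtrsim\Psi(\beta).$$

If $\beta\theta<C_4$, then $\Psi(\beta)\lesssim\beta\theta^2$. Take $m=1$, so that $P^-\gtrsim1$ and $P^+/P^--1\gtrsim\theta$. For $\beta\le2$, the bound $\mathrm R_\beta\ge2\,\mathrm{TV}^2$ gives $\mathrm R\gtrsim\theta^2$.

For $\beta\ge2$, the function $x^\beta-1-\beta(x-1)$ is nonnegative on $[0,\infty)$ and at least $\frac{\beta(\beta-1)}2(x-1)^2$ on $[1,\infty)$. So the two Bernoulli laws satisfy $\mathrm E_\beta\ge1+c\beta(\beta-1)\theta^2$. Since $\beta\theta<C_4$, taking logarithms gives $\mathrm R\gtrsim\beta\theta^2$. ∎

**Proof of Theorem 10.** Take $m=1$ and $\kappa=1/2$.

- If $\sigma_2=0$, let $K:=\lfloor\eta^{-1/4}\rfloor$. Then $p_0$ is of order $\min(1,\eta^{1-1/\alpha})$ as $\eta\to0$.
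- If $\sigma_\alpha=0$, let $K:=\lfloor\eta^{-1/3}\rfloor$. Then $p_0$ is of order $\sqrt\eta$.

In both cases $Mp_0\to\infty$, so $k:=\lceil2M/p_0\rceil=o(M^2)$.

With probability tending to $1$, the first $k$ steps contain no alarm and no fault, and $\max_{l\le k}|H_l|=o(M)$. When $\sigma_2=0$, this follows from Lemma 13 with $t=1$ and from (12). When $\sigma_\alpha=0$, it holds because $k$ is polynomial in $1/\eta$, so all $k$ noise vectors have norm below $1/(4K)$ with probability tending to $1$.

Up to time $k$, the first sum in (11) is uniformly $\mathcal O(\sqrt k)=o(M)$ in probability, while $J_k/M\to2$ in probability. Hence, with probability tending to $1$, $W^+$ leaves $(-M,M)$ upward by time $k$, and $W^-$ does not reach $M$. The probability that $\mathrm{dec}(\bar X_k^\pm)=\top$ therefore tends to $1$ for $S^+$ and to $0$ for $S^-$. ∎
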